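# Which Queries Does Bayesian Differential Privacy Protect from Overfitting?

Claude

*Autonomous unpublished manuscript*

## Abstract

A holdout set that is consulted repeatedly stops behaving like fresh data. When the records are independent, differential privacy repairs this for every query of low sensitivity. For correlated records, Zhao (WPES 2017) proposed using *Bayesian differential privacy* (BDP) instead. We determine for which queries this works when nothing is assumed about the correlations.

For every query, we characterize the worst-case bias under $\epsilon$-BDP by an explicit linear program, up to a constant factor and the replacement of $\epsilon$ by $\epsilon^3$. The lower bound uses an attribute that the query does not read, and one bit per record suffices at the cost of a logarithm. Over a fixed alphabet, it follows that **BDP prevents overfitting if and only if the query can be estimated from a bounded number of records**. Up to a constant factor, only adversaries who know $O(1/\epsilon^2)$ records contribute to this protection.

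We also find the sharp rates for the two standard query classes. The law of a statistical query moves by $\Theta(\epsilon\ln(1/\epsilon))$ in Wasserstein distance in the worst case, so arbitrary correlation costs exactly one logarithm. For low-sensitivity queries on independent families of $N$ records, the worst bias is $\Theta(\min\{1,\epsilon\sqrt N\})$, so no fixed $\epsilon$ protects them under all correlations.

## 1 Introduction

An analyst who tunes a model against a holdout set chooses each query in light of earlier answers. The queries then depend on the holdout set, and their empirical values can be far from their true values. Dwork *et al.* [2, 3] showed that differential privacy controls this effect for statistical queries on independent records. Bassily *et al.* [4] obtained the optimal transfer theorem for all queries of low sensitivity.

Records of relatives, of friends, or of one person over time are not independent. Yang *et al.* [5] introduced Bayesian differential privacy for such data. It protects each record against an adversary who knows the joint distribution and any subset of the other records. Zhao [1] proposed that BDP should extend holdout reuse to arbitrarily correlated data.

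The argument in [1] combines a max-information bound for BDP with a concentration inequality of McDiarmid type. That inequality holds for independent records but can fail for correlated ones. It therefore remained open what BDP itself guarantees under arbitrary correlations, and for which queries.

We show that the deciding property of a query is its *locality*, meaning how well it is approximated by a light combination of conditions on few records. Low sensitivity is not enough. The main work is the converse direction: we construct an attack on *every* nonlocal query.

The difficulty is that BDP must hold for every set of known records and every value they may take. A nonlocal statistic is hidden from small sets of records, but one more record added to a large set may reveal it completely. We get around this with an extra attribute that we call a *clock*. The clock discloses a signal gradually over the first $O(1/\epsilon^2)$ records, in whatever order they are read. The algorithm releases a noisy version of the signal, and the nonlocal statistic is correlated with it. By the time an adversary can see the statistic, it says almost nothing new about the output.

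Section 2 gives the definitions and Section 3 states the results. Section 4 contains examples and Section 5 the proofs, with two constructions deferred to the Appendix. Section 6 discusses earlier work, and Section 7 closes with the questions that remain.

## 2 Preliminaries

Throughout, $0<\epsilon\le1$, all record alphabets are finite, and $c,C$ denote positive universal constants whose values may change.

### 2.1 Bayesian Differential Privacy

The holdout set $X=(X_1,\dots,X_n)$ has an arbitrary law $\mu$, and $Y$ is the output of a randomized algorithm run on $X$. The algorithm is *$(\epsilon,\delta)$-BDP* if

$$
\mathbb P[Y\in\mathcal Y\mid x_S,x_i]\le e^\epsilon\,\mathbb P[Y\in\mathcal Y\mid x_S,x_i']+\delta \tag{1}
$$

for every output set $\mathcal Y$, every index $i$, every set $S\not\ni i$, and all conditioning values of positive probability. The case $\delta=0$ is *$\epsilon$-BDP*, as in [1, 5].

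We write $\nu_y$ for the law of $X$ given $Y=y$. For continuous outputs, $\mathbb P[y\mid\cdot]$ denotes a density, and "every $y$" means almost every $y$.

### 2.2 Adaptive Statistical Learning

A *query* $Q$ maps databases to $[0,1]$, and $Q(\mu)$ denotes its expectation. It is *statistical* if $Q(x)=\frac1n\sum_i f_i(x_i)$ with each $f_i$ valued in $[0,1]$. It has *low sensitivity* if changing one record changes it by at most $1/n$.

Records usually have attributes that a given query does not read. We therefore write $X_i=(Z_i,W_i)\in A\times\mathcal W$ and consider queries $Q:A^n\to[0,1]$ evaluated on $Z$. The *worst-case bias* of $Q$ is

$$
B_Q(\epsilon)=\sup\ \mathbb E\,\big|\,\mathbb E[Q(Z)\mid Y]-\mathbb E[Q(Z)]\,\big|,
$$

where the supremum is over all $\mathcal W$, all $\mu$, and all $\epsilon$-BDP algorithms. Inside the supremum is the largest expected gap between holdout data and fresh data for an analyst who submits $Q$ or $1-Q$ after seeing $Y$. We write $B^1_Q(\epsilon)$ when $\mathcal W$ is restricted to one bit.

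### 2.3 Locality of a Query

A *pattern* $\sigma$ assigns values to a set of $|\sigma|$ records, and $\mathbf 1_\sigma$ is the indicator of the databases that agree with it. Two patterns are *neighbors* if they assign the same records and differ in at most one of them. For a signed measure $\Delta$, let $\Delta(\sigma)=\langle\Delta,\mathbf 1_\sigma\rangle$. For $\eta>0$, define

$$
L_Q(\eta)=\min_{(p_\sigma)}\Big\{\,2\Big\|Q-\sum_\sigma p_\sigma\mathbf 1_\sigma\Big\|_\infty+\eta\,\max_{z\in A^n}\sum_\sigma|\sigma|\,|p_\sigma|\,\mathbf 1_\sigma(z)\Big\}, \tag{2}
$$

where the $p_\sigma$ are real. This is a linear program that refers to no distribution and no algorithm. The function $L_Q$ is nondecreasing, and $L_Q(t\eta)\ge tL_Q(\eta)$ for $0<t\le1$.

## 3 The Results

**Theorem 1 (characterization).** *For every $A$, every $n$ and every $Q:A^n\to[0,1]$,*

$$
c\,L_Q(\epsilon^3)\ \le\ B_Q(\epsilon)\ \le\ L_Q(\epsilon),
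\qquad
B^1_Q(\epsilon)\ \ge\ c\,L_Q\!\Big(\frac{\epsilon^3}{\ln(e/\epsilon)}\Big).
$$

*The upper bound holds for each output: $|Q(\nu_y)-Q(\mu)|\le L_Q(\epsilon)$ for every $y$. The algorithm in the one-bit lower bound is also $\epsilon$-differentially private in the ordinary sense.*

Since the upper bound holds for each output, it covers an analyst who uses $Y$ to choose from any family of queries.

**Corollary 1.** *Fix $A$, and let $\mathcal Q$ be a family of queries over $A$, with no bound on $n$. The following are equivalent.*

1. $\sup_{Q\in\mathcal Q}B_Q(\epsilon)\to0$ *as* $\epsilon\to0$.
2. $\sup_{Q\in\mathcal Q}B^1_Q(\epsilon)\to0$ *as* $\epsilon\to0$.
3. *For every $\tau>0$ there is an $m$ such that each $Q\in\mathcal Q$ has a randomized estimator that reads at most $m$ records and has mean absolute error at most $\tau$ on every input.*

For yes/no queries, such as the outcome of a hypothesis test, the equivalence is polynomial.

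**Corollary 2.** *If $Q:\{0,1\}^n\to\{0,1\}$ has decision tree depth $d$, then*

$$
c\min\{1,\epsilon d^{1/8}\}\le B_Q(\epsilon)\le\epsilon\sqrt{d/8}.
$$

The next theorem identifies, up to a constant factor, the part of the definition of BDP that prevents overfitting. Let $B_{Q,k}(\epsilon,\delta)$ be the worst-case bias when (1) is required only for $|S|<k$.

**Theorem 2 (only small adversaries matter).** *For every $Q$, every $\delta\le\epsilon$ and every integer $k\ge4/\epsilon^2$,*

$$
B_Q(\epsilon)\le B_{Q,k}(\epsilon,\delta)\le256\,B_Q(\epsilon).
$$

For statistical queries we control the whole law of the empirical value. Let $d_y(Q)$ be the 1-Wasserstein distance between the laws of $Q(X)$ under $\nu_y$ and under $\mu$.

**Theorem 3 (statistical queries).**

*(i) For every $\mu$, every $\epsilon$-BDP algorithm, every output $y$ and every statistical query $Q$,*

$$d_y(Q)\le2\epsilon\ln(e/\epsilon).$$

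*(ii) For every $\epsilon$ and all large $n$, there are exchangeable bits $X_1,\dots,X_n$ and an $\epsilon$-BDP algorithm with $d_y(Q)\ge c\,\epsilon\ln(e/\epsilon)$ for every $y$, where $Q$ is the sample mean.*

*(iii) Let $0<\beta\le1/2$. Suppose that the transcript $Y=(Q_1,a_1,\dots,Q_K,a_K)$ of adaptively chosen statistical queries and their answers is $\epsilon$-BDP. Suppose also that $\mathbb P[\max_j|a_j-Q_j(X)|>\tau_0]\le\beta$, and that each fixed query available to the analyst satisfies $\mu(|Q-Q(\mu)|>\tau)\le\beta^3$. Then*

$$
\mathbb P\big[\max_j|a_j-Q_j(\mu)|>\tau_0+\tau+2\epsilon\big]\le3\beta .
$$

Part (iii) is a holdout-reuse guarantee for arbitrary correlations. It asks only that the queries be accurate without adaptivity, at a confidence level that depends on neither $n$ nor $K$.

Low-sensitivity queries behave differently. Say that $\mu$ has *families of size $N$* if the records form $n/N$ independent groups of $N$ records each.

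**Theorem 4 (low-sensitivity queries).**

*(i) If $\mu$ has families of size $N$ and $Y$ is $\epsilon$-BDP, then $|Q(\nu_y)-Q(\mu)|\le\epsilon\sqrt{N/8}$ for every $y$ and every low-sensitivity $Q$.*

*(ii) For every even $N\ge C$, every $\epsilon$ and every multiple $n$ of $N$, there are such a $\mu$ and an $\epsilon$-BDP algorithm selecting a low-sensitivity query $Q_Y$ for which*

$$
Q_Y(X)-Q_Y(\mu)\ge c\min\{1,\epsilon\sqrt N\}
$$

*with probability tending to $1$ as $n\to\infty$. With two-bit records, the same holds with $N/\ln N$ under the square root.*

On these distributions, every fixed low-sensitivity query concentrates exponentially in $n$. Thus the rule in [1, Lemma 1], that an $\epsilon$ proportional to the target error protects a low-sensitivity query, does not extend to arbitrary correlations even when such concentration is present. Theorem 3(iii) shows that the rule is right for statistical queries.

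Theorem 4(i) with $N=1$, applied to Lipschitz functions of a statistical query, gives $d_y(Q)\le\epsilon/\sqrt8$ for independent records. The logarithm in Theorem 3 is therefore caused by correlation.

## 4 Examples

These examples use Lemmas 1 and 2 of the next section.

**Averages over tuples.** Suppose that $Q$ is an average of $[0,1]$-valued functions of $d$ records each, as are U-statistics and subgraph densities. Expanding each function into patterns gives $L_Q(\eta)\le d\eta$. The bias is at most $d\epsilon$ under any correlations.

**Parity.** Let $Q$ be the parity of $n$ bits, and let $t=\min\{1,\eta n/2\}$. In Lemma 2, take $\lambda$ uniform and take $\Delta$ to be $t$ times the difference of the uniform laws on odd and even strings. This gives $L_Q(\eta)\ge t$, while Lemma 1 gives $B_Q(\epsilon)\le\epsilon\sqrt{n/8}$. So the exponent $3$ in Theorem 1 cannot be lowered below $2$.

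Releasing the parity of $k+1$ uniform bits satisfies (1) for all $|S|<k$ and has bias $1/2$. So the order $1/\epsilon^2$ in Theorem 2 is optimal.

**Disjunction.** The unread bit in Corollary 1 cannot be dropped. Suppose that the records are single bits. Given $X_1=\dots=X_{i-1}=0$, the odds of $X_i=1$ under $\nu_y$ and $\mu$ are within a factor $e^\epsilon$. Since $1+e^\epsilon o\le(1+o)^{e^\epsilon}$ for $o\ge0$, we get $\nu_y(0^n)\ge\mu(0^n)^{e^\epsilon}$, and the same with the two laws exchanged. The OR of the bits thus has bias at most $\epsilon$, although it cannot be estimated from a bounded number of records.

## 5 Proofs

### 5.1 Useful Lemmas

**Lemma 1.** *Let $Y$ be $\epsilon$-BDP, fix $y$, and write $\nu=\nu_y$.*

*(a) Every pattern satisfies $e^{-\epsilon|\sigma|}\mu(\sigma)\le\nu(\sigma)\le e^{\epsilon|\sigma|}\mu(\sigma)$.*

*(b) Let a procedure with its own random coins read at most $m$ records, possibly adaptively. Let $\ell$ be the likelihood ratio of its view under $\nu$ to its view under $\mu$. Then $\mathbb E_\mu\ell^2\le e^{m\epsilon^2/4}$. The two views have Kullback–Leibler divergence at most $m\epsilon^2/4$ and total variation distance at most $\epsilon\sqrt{m/8}$.*

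*Proof.* By Bayes' rule,

$$
\frac{\nu(x_i\mid x_S)}{\mu(x_i\mid x_S)}=\frac{\mathbb P[y\mid x_S,x_i]}{\mathbb P[y\mid x_S]}.
$$

Under $\mu(\cdot\mid x_S)$ this ratio has mean $1$. By (1), it lies in an interval $[a,e^\epsilon a]$ containing $1$. Multiplying these ratios proves (a).

The ratio has variance at most $(1-a)(e^\epsilon a-1)\le\sinh^2(\epsilon/2)$. Its second moment is therefore at most $\cosh^2(\epsilon/2)\le e^{\epsilon^2/4}$. Given the coins, $\ell$ is a product of at most $m$ such ratios, so successive conditioning bounds $\mathbb E_\mu\ell^2$. Jensen's inequality gives $\mathbb E_\nu\ln\ell\le\ln\mathbb E_\mu\ell^2$, and Pinsker's inequality gives the last claim. ∎

**Lemma 2.** *$L_Q(\eta)$ is the maximum of $\langle\Delta,Q\rangle$ over signed measures $\Delta$ and probability measures $\lambda$ on $A^n$ such that*

$$
\|\Delta\|_1\le2,\qquad|\Delta(\sigma)|\le\eta|\sigma|\lambda(\sigma)\quad\text{for every }\sigma. \tag{3}
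$$

*Proof.* The objective in (2) is the maximum, over $\|\Delta\|_1\le2$ and probability measures $\lambda$, of

$$
\langle\Delta,Q\rangle+\sum_\sigma\big(\eta|\sigma|\lambda(\sigma)|p_\sigma|-\Delta(\sigma)p_\sigma\big).
$$

This expression is convex in $p$ and affine in $(\Delta,\lambda)$, which ranges over a compact convex set. By the minimax theorem we may minimize over $p$ first. The result is $\langle\Delta,Q\rangle$ if (3) holds and $-\infty$ otherwise. ∎

**Definition.** A *$(\gamma,k)$-clock* on $n$ records consists of finite-valued random variables $W=(W_1,\dots,W_n)$, $U\in[-1,1]$ and $G=g(W)\in[-1,1]$ with the following properties.

- **(C1)** For each $V\in\{G,U,UG\}$, the values of $\mathbb E[V\mid w_S]$ at neighboring patterns of positive probability differ by at most $\gamma$.
- **(C2)** $|\operatorname{Cov}(U,G\mid w_S)|\le\gamma$ whenever $|S|\ge k$.
- **(C3)** $\mathbb EG=0$ and $\mathbb E[UG]\ge1/4$.

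**Lemma 3.**

*(a) For $1\le k\le n$, there is a $(2/\sqrt k,k)$-clock.*

*(b) For $0<\gamma\le1/2$ and $n\ge k=\lceil512\gamma^{-2}\ln(8/\gamma)\rceil$, there is a $(\gamma,k)$-clock in which $W$ has support $\{-1,1\}^n$.*

Lemma 3 is proved in Appendix A.1. The next lemma uses a clock to turn a condition on small patterns into privacy against all adversaries.

**Lemma 4 (lifting).** *Suppose that a $(\gamma,k)$-clock on $n$ records exists. Let $\pi$ be a law on $A^n$, and let $r:A^n\to[-\frac12,\frac12]$ satisfy $\mathbb E_\pi r=0$. Write $r(\sigma)=\mathbb E_\pi[r\mid\sigma]$. Assume that $|r(\sigma)-r(\sigma')|\le\gamma$ for all neighbors of positive probability and size less than $k$.*

*Then for every $\alpha\in(0,1]$ there are a law for $X=(Z,W)$ and an $8\alpha\gamma$-BDP algorithm with uniform output $Y\in\{-1,1\}$ such that, for every $Q$,*

$$
\mathbb E[YQ(Z)]=\tfrac\alpha2\,\mathbb E[UG]\,\mathbb E_\pi[rQ]. \tag{4}
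$$

*The resulting bias of $Q$ is at least $\frac\alpha8|\mathbb E_\pi[rQ]|$.*

*Proof.* Draw $(W,U)$ from the clock. Given these, draw $Z$ from the probability law $\pi(z)(1+Ur(z))$. The algorithm outputs $y\in\{-1,1\}$ with probability $\frac12\big(1+\frac\alpha2yg(W)\big)$.

A pair $(z_T,w_T)$ has positive probability exactly when $\pi(z_T)>0$ and $\mathbb P[w_T]>0$. Conditioning on $z_T$ reweights the clock by $1+Ur(z_T)$. Hence

$$
\mathbb E[G\mid z_T,w_T]=\frac{\mathbb E[G\mid w_T]+r(z_T)\,\mathbb E[UG\mid w_T]}{1+r(z_T)\,\mathbb E[U\mid w_T]}, \tag{5}
$$

or equivalently

$$
\mathbb E[G\mid z_T,w_T]=\mathbb E[G\mid w_T]+\frac{r(z_T)\operatorname{Cov}(U,G\mid w_T)}{1+r(z_T)\,\mathbb E[U\mid w_T]}. \tag{6}
$$

The denominator is at least $1/2$. Now change one record in $T$.

- If $|T|\ge k$, the last term of (6) has absolute value at most $\gamma$ before and after the change, by (C2). With (C1), the total change is at most $3\gamma$.
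- If $|T|<k$, the numerator of (5) changes by at most $5\gamma/2$ and the denominator by at most $3\gamma/2$. The quotient lies in $[-1,1]$, so it changes by at most $2(5\gamma/2+3\gamma/2)=8\gamma$.

The map $v\mapsto\ln(1+\alpha v/2)$ is $\alpha$-Lipschitz on $[-1,1]$. The algorithm is therefore $8\alpha\gamma$-BDP.

Since $\mathbb EG=0$, the output is uniform, and

$$
\mathbb E[YQ(Z)]=\tfrac\alpha2\,\mathbb E\big[G\,(\mathbb E_\pi Q+U\,\mathbb E_\pi[rQ])\big].
$$

This is (4). For a uniform sign $Y$ the bias equals $|\mathbb E[YQ(Z)]|$, and (C3) finishes the proof. ∎

### 5.2 Proof of Theorem 1

**Upper bound.** Fix $y$ and write $\nu=\nu_y$. Summing over the unread attributes shows that Lemma 1(a) also holds for patterns of $Z$. The inequality $|a-b|\le\frac{a+b}2|\ln(a/b)|$ then gives

$$|\nu(\sigma)-\mu(\sigma)|\le\epsilon|\sigma|\,\frac{\nu(\sigma)+\mu(\sigma)}2 .$$

So the $Z$-marginals of $\Delta=\nu-\mu$ and $\lambda=(\nu+\mu)/2$ satisfy (3) with $\eta=\epsilon$. The same is true with $-\Delta$ in place of $\Delta$. Lemma 2 gives $|Q(\nu)-Q(\mu)|\le L_Q(\epsilon)$.

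**Lower bounds.** Put $\gamma=\epsilon/8$. For $B_Q$ take $k=\lceil4/\gamma^2\rceil$, and for $B_Q^1$ take $k$ as in Lemma 3(b). Let $\eta=2\gamma/k$. Then $\eta\ge c\epsilon^3$ in the first case and $\eta\ge c\epsilon^3/\ln(e/\epsilon)$ in the second. It suffices to produce a bias of at least $L_Q(\eta)/64$, and we may assume $L_Q(\eta)>0$.

Suppose that $n\ge k$, so that a $(\gamma,k)$-clock exists. Take an optimal pair $(\Delta,\lambda)$ in Lemma 2 and set

$$
\pi=\frac12\Big(\lambda+\frac{|\Delta|}{\|\Delta\|_1}\Big),\qquad r=\frac{\Delta}{8\pi},
$$

with $r=0$ off the support of $\pi$. Since $\pi\ge|\Delta|/4$, we have $|r|\le1/2$. The constraint (3) for the empty pattern gives $\mathbb E_\pi r=0$. Since $\pi\ge\lambda/2$, every pattern of positive probability and size less than $k$ satisfies

$$
|r(\sigma)|=\frac{|\Delta(\sigma)|}{8\pi(\sigma)}\le\frac{\eta k}4=\frac\gamma2 .
$$

Finally, $\mathbb E_\pi[rQ]=L_Q(\eta)/8$. Lemma 4 with $\alpha=1$ gives an $\epsilon$-BDP algorithm with the required bias. For the one-bit clock, (C1) and full support show that changing one bit changes $g$ by at most $\gamma$. That algorithm is thus also $\epsilon$-differentially private.

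Suppose instead that $n<k$, and let $D=\max Q-\min Q$. Representing $Q$ by its midrange and by patterns of size $n$ gives $L_Q(\eta)\le\eta nD/2\le\gamma D$. Let $Z$ be uniform on one maximizer and one minimizer of $Q$. Report whether $Z$ is that maximizer, truthfully with probability $e^\epsilon/(1+e^\epsilon)$. Any two output probabilities are within a factor $e^\epsilon$, so both privacy conditions hold. The bias is $\frac D2\tanh(\epsilon/2)\ge\gamma D$. ∎

### 5.3 Proofs of Corollaries 1 and 2

**Corollary 1.** Statement 1 implies statement 2. An estimator as in statement 3, clipped to $[0,1]$, gives $B_Q(\epsilon)\le2\tau+\epsilon\sqrt{m/8}$ by Lemma 1(b). So statement 3 implies statement 1.

Assume statement 2 and fix $\tau$. By Theorem 1, there is an $\eta>0$ with $L_Q(\eta)\le\tau$ for all $Q\in\mathcal Q$. Optimal coefficients in (2) approximate $Q$ within $\tau/2$ and satisfy

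$$\sum_\sigma|\sigma||p_\sigma|\mathbf 1_\sigma(z)\le\tau/\eta\quad\text{for every }z.$$

Discarding the patterns of size greater than $1/\eta$ adds an error of at most $\tau$. Averaging the display over uniform $z$ shows that the remaining nonempty patterns have total weight

$$M=\sum|p_\sigma|\le|A|^{1/\eta}\,\tau/\eta.$$

If $M=0$, output $p_\emptyset$. Otherwise sample $s=\lceil|A|^{2/\eta}/\eta^2\rceil$ of these patterns independently, with probabilities $|p_\sigma|/M$. Output $p_\emptyset$ plus the average of $M\operatorname{sign}(p_\sigma)\mathbf 1_\sigma(z)$. The standard deviation is at most $M/\sqrt s\le\tau$. This estimator reads at most $s/\eta$ records and has mean absolute error at most $5\tau/2$. Since $\tau$ is arbitrary, statement 3 follows. ∎

**Corollary 2.** The upper bound is Lemma 1(b). For the lower bound, assume that $Q$ is not constant. Let $k\in[1,n]$ be the least degree of a polynomial within $1/3$ of $Q$ on $\{0,1\}^n$. Aaronson *et al.* [19] show that $d\le Ck^4$ for every total Boolean function.

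By linear duality, there is a $\Delta$ with $\|\Delta\|_1=1$ and $\langle\Delta,Q\rangle>1/3$ that annihilates all polynomials of degree less than $k$. Take $\pi=|\Delta|$ and $r=\frac12\operatorname{sign}\Delta$. Then $r(\sigma)=0$ for $|\sigma|<k$, and $\mathbb E_\pi[rQ]>1/6$. Apply Lemmas 3(a) and 4 with $\alpha=\min\{1,\epsilon\sqrt k/16\}$. ∎

### 5.4 Proof of Theorem 2

The first inequality is immediate. For the second, let $(\mu,Y)$ satisfy (1) for $|S|<k$ and have bias $b$. Set

$$
\mathcal Y=\{y:Q(\nu_y)>Q(\mu)\},\qquad r(x)=\tfrac12\big(\mathbb P[Y\in\mathcal Y\mid x]-\mathbb P[Y\in\mathcal Y]\big).
$$

Then $|r|\le1/2$, $\mathbb E_\mu r=0$ and $\mathbb E_\mu[rQ]=b/4$. For probabilities $p,p'$, the inequality $p\le e^\epsilon p'+\delta$ implies $p-p'\le\epsilon+\delta\le2\epsilon$. Hence $r(\sigma)$ changes by at most $\epsilon$ between neighbors of size at most $k$.

Let $k_0=\lceil4/\epsilon^2\rceil\le k$. If $n\ge k_0$, Lemma 3(a) gives an $(\epsilon,k_0)$-clock. Apply Lemma 4 over the alphabet $A\times\mathcal W$, with $\pi=\mu$ and $\alpha=1/8$. The result is an $\epsilon$-BDP algorithm with bias at least $b/256$.

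If $n<k_0$, the bound on $r(\sigma)$ holds for all neighbors. Outputting $y\in\{-1,1\}$ with probability $\frac12(1+yr(x)/2)$ is then $\epsilon$-BDP and has bias $b/8$. ∎

### 5.5 Proof of Theorem 3

Fix $y$ and write $\nu=\nu_y$. Draw independent uniform indices $I_1,I_2,\dots$, and let

$$T_m=\frac1m\sum_{t\le m}f_{I_t}(X_{I_t}).$$

Given any value of $X$, the summands are i.i.d. with mean $Q(X)$ and variance at most $1/4$. So under any law of $X$,

$$
\mathbb E|T_m-Q(X)|\le\frac1{2\sqrt m},\qquad\mathbb E(T_{2m}-T_m)^2\le\frac1{8m}. \tag{7}
$$

**Part (i).** Suppose that $H$ is computed by reading $m\le2/\epsilon^2$ records. Lemma 1(b) and the Cauchy–Schwarz inequality give

$$
|\mathbb E_\nu H-\mathbb E_\mu H|\le\sqrt{(e^{m\epsilon^2/4}-1)\operatorname{Var}_\mu H}\le\epsilon\sqrt{\tfrac m3\operatorname{Var}_\mu H}. \tag{8}
$$

Let $2^J$ be the least power of two that is at least $1/\epsilon^2$. For a 1-Lipschitz function $\psi$, write

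$$
\psi(Q)=\psi(T_1)+\sum_{j=0}^{J-1}\big(\psi(T_{2^{j+1}})-\psi(T_{2^j})\big)+\big(\psi(Q)-\psi(T_{2^J})\big).
$$

Replace $\mu$ by $\nu$. By (7), (8) and $\operatorname{Var}\psi(T_1)\le1/4$, the expectation of each of the first $J+1$ terms changes by at most $\epsilon/\sqrt{12}$. By (7), that of the last term changes by at most $\epsilon$. Since $J\le1+2\log_2(1/\epsilon)$, the total is at most $2\epsilon\ln(e/\epsilon)$. Kantorovich–Rubinstein duality gives (i).

**Part (ii)** is proved in Appendix A.2.

**Part (iii).** Let $Q$ be the query in the transcript $y$ that maximizes $|a_j-Q_j(\mu)|$, and take $m=\lceil2\epsilon^{-2}\ln(1/\beta)\rceil$. Under any law of $X$, Hoeffding's inequality gives $\mathbb P[|T_m-Q(X)|>\epsilon]\le2\beta^4$.

The event $E=\{|T_m-Q(\mu)|>\tau+\epsilon\}$ therefore has probability at most $\beta^3+2\beta^4\le2\beta^3$ under $\mu$. By Lemma 1(b) and Cauchy–Schwarz, its probability under $\nu$ is at most

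$$
e^{m\epsilon^2/8}\sqrt{2\beta^3}\le\sqrt2\,e^{1/8}\beta^{5/4}\le\tfrac32\beta .
$$

Hence $\nu(|Q-Q(\mu)|>\tau+2\epsilon)\le\frac32\beta+2\beta^4\le2\beta$. Average over $y$, and add the probability $\beta$ that some answer is more than $\tau_0$ from its empirical value. ∎

### 5.6 Proof of Theorem 4

**Part (i).** Changing one family changes $Q$ by at most $N/n$. McDiarmid's inequality for the $n/N$ independent families gives

$$\ln\mathbb E_\mu e^{t(Q-Q(\mu))}\le\frac{t^2N}{8n}\quad\text{for all real }t.$$

Lemma 1(b) gives $\mathrm{KL}(\nu_y\|\mu)\le n\epsilon^2/4$. By the variational formula for relative entropy,

$$
|Q(\nu_y)-Q(\mu)|\le\inf_{t>0}\Big(\frac{n\epsilon^2}{4t}+\frac{tN}{8n}\Big)=\epsilon\sqrt{N/8}.
$$

**Part (ii).** We first build one family. A Hamming ball of radius $N/10$ in $\{0,1\}^N$ has at most $2^{0.47N}$ points. By a union bound, some $(N/2)\times N$ binary matrix has no nonzero kernel vector of weight at most $N/10$. Let $\mathcal C$ be its row space.

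Let $\pi_0$ be the uniform law on $\mathcal C$ and $\pi_1$ the uniform law on $\{0,1\}^N$. They agree on all patterns of size at most $N/10$. Let $q(z)$ be the Hamming distance from $z$ to $\mathcal C$, divided by $N$. Then $q=0$ on $\mathcal C$, and $\pi_1(q\le1/10)\le2^{-0.03N}\le1/2$. Put

$$
\pi=\frac{\pi_0+\pi_1}2,\qquad r=\frac{\pi_1-\pi_0}{4\pi}.
$$

We have $|r|\le1/2$, $r(\sigma)=0$ for $|\sigma|\le N/10$, and $\mathbb E_\pi[rq]\ge1/80$.

Lemma 3(a) gives a clock on $N$ records with $k\le N/10$ and $\gamma\le C/\sqrt N$. For large $N$, Lemma 3(b) gives a one-bit clock with $k\le N/10$ and $\gamma=100\sqrt{(\ln N)/N}$. With either clock, apply Lemma 4 with $\alpha=\min\{1,\epsilon/(8\gamma)\}$. This yields one family and an $\epsilon$-BDP uniform sign $Y$ with $\mathbb E[Yq(Z)]\ge\alpha/640$.

Take $n/N$ independent copies $(Z^{(h)},W^{(h)},Y_h)$ and release all the signs. Given any set of records, the signs remain independent, and changing one of those records affects the law of only one sign. The joint release is therefore $\epsilon$-BDP. Select the low-sensitivity query

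$$
Q_y(x)=\frac Nn\sum_h\frac{1+y_h\,q(z^{(h)})}2 .
$$

The gap $Q_Y(X)-Q_Y(\mu)$ is the average of the bounded i.i.d. variables $\frac12Y_h\big(q(Z^{(h)})-\mathbb Eq(Z^{(h)})\big)$. Their mean is at least $\alpha/1280$, and the law of large numbers completes the proof. ∎

## 6 Related Work

The proposal to use BDP for holdout reuse is due to Zhao [1]. His max-information bound already exploits the fact that BDP controls each successive record given the earlier ones. Lemma 1(b) is a second-moment form of that idea, applied to a few records rather than the whole database. Comparing holdout and fresh data on small tuples goes back to the moment argument of Dwork *et al.* [2]. Jung *et al.* [11] work with the posterior law of the database, and the selection of the worst query in Theorem 3(iii) follows Bassily *et al.* [4].

Other work on correlated data restricts either the dependence or the concentration of the queries. Kontorovich *et al.* [13] prove a transfer theorem for ordinary differential privacy whose error includes an additive measure of dependence. Bassily and Freund [12] give mechanisms for concentrated queries, and Rapoport *et al.* [14] prove limits on noise addition in that model. De [20] and Rogers *et al.* [10] show that approximate differential privacy need not bound information on non-product distributions. To our knowledge, no earlier work characterizes the queries protected by BDP or gives the rates in Theorems 3 and 4.

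BDP is closely related to the Pufferfish framework [6]. Song *et al.* [7] and Ghosh and Kleinberg [8] give conditions under which privacy of this kind can be achieved, and Bai *et al.* [9] study its composition. Our results concern what such a guarantee implies once it holds. They do not provide new mechanisms for answering queries.

The program (2) is a signed relative of the partition bound [17] and of approximation by nonnegative juntas [18]. Lemma 2 parallels the duality between approximate degree and bounded indistinguishability of Bogdanov *et al.* [16]. The first clock is built from Shamir's secret sharing [15], and the code in Section 5.6 is the standard Gilbert–Varshamov construction.

## 7 Conclusion

Under arbitrary correlations, BDP prevents overfitting exactly for local queries. Statistical queries are protected at the cost of one logarithm, while low sensitivity alone gives no distribution-free guarantee.

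Two questions remain open. The best exponent in the lower bound of Theorem 1 lies between $2$ and $3$, and we have not determined it. Also, our attack on low-sensitivity queries needs two bits per record, and we do not know whether a constant bias is possible for arbitrarily small $\epsilon$ when each record is a single bit.

## Appendix

### A.1 Establishing Lemma 3

**Part (a).** Take a finite field of odd order with distinct nonzero elements $e_1,\dots,e_n$. Independently for $j=1,\dots,k$, draw a uniform sign $s_j$ and a uniform polynomial $P_j$ of degree less than $j$ with $P_j(0)=s_j$. Set

$$
W_i=(P_1(e_i),\dots,P_k(e_i)),\qquad U=G=\sin\frac{s_1+\dots+s_k}{\sqrt k},
$$

where the signs are added as integers.

Any $t$ records determine $s_1,\dots,s_{\min\{t,k\}}$ and leave the other signs independent and uniform. In particular, any $k$ records determine $G$. So $G$ is a function of $W$, and (C2) holds.

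Neighboring patterns of size $t$ share $t-1$ records, so the signs they determine can differ only in $s_t$. Both $\sin$ and $\sin^2$ are 1-Lipschitz, which gives (C1) with $\gamma=2/\sqrt k$.

By symmetry, $\mathbb EG=0$. Also $\mathbb EG^2=\frac12\big(1-\cos^k(2/\sqrt k)\big)$. This equals $\sin^21$ for $k=1$ and is at least $\frac12(1-e^{-2})$ for $k\ge2$. This gives (C3).

**Part (b).** Put $a=\gamma/16$, so that $e^{-ka^2/2}\le\gamma/8$. Draw $\theta$ uniformly from $\{\pm a,\pm3a\}$. Given $\theta$, let the $W_i$ be i.i.d. signs with mean $\theta$. Set

$$
U=\operatorname{sign}(\theta)\,\mathbf 1\{|\theta|=3a\},\qquad G=\mathbb E[\operatorname{sign}\theta\mid W].
$$

*Proof of (C1).* For any function $h$ of $\theta$ with $|h|\le1$,

$$
\big|\mathbb E[h\mid w_S,w_i]-\mathbb E[h\mid w_S]\big|=\frac{|\operatorname{Cov}(h,\theta\mid w_S)|}{1+w_i\,\mathbb E[\theta\mid w_S]}\le\frac{3a}{1-3a}\le4a .
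$$

Flipping $w_i$ thus moves this conditional mean by at most $8a$. In particular, flipping one bit moves $g$ by at most $8a$.

For $V\in\{G,U,UG\}$, let $h_\pm(\theta)=\mathbb E[V\mid\theta,w_S,W_i=\pm1]$. Given $\theta$, the law of the unobserved bits does not depend on $W_i$, so $|h_+-h_-|\le8a$. The change in the posterior of $\theta$ contributes at most another $8a$. The total is $16a=\gamma$.

*Proof of (C2).* Let $t=|S|\ge k$. Let $\bar w$ be the mean of the observed bits and $\ell(\theta)$ their likelihood. The ratio $\ell(\theta)/\ell(a)$ decreases in $\bar w$ for $\theta<a$ and increases in $\bar w$ for $\theta>a$. At $\bar w=a$, Pinsker's inequality bounds it by $e^{-2ta^2}$ for each $\theta\ne a$. By symmetry, we may assume $\bar w\ge-a$.

- If $\bar w\ge a$, then $\mathbb E[1-G\mid w_S]=2\,\mathbb P[\theta<0\mid w_S]\le4e^{-2ta^2}$.
- If $|\bar w|\le a$, compare $3a$ with $a$ and $-3a$ with $-a$. This gives $\mathbb E[|U|\mid w_S]\le2e^{-2ta^2}$.

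In either case, $|\operatorname{Cov}(U,G\mid w_S)|\le8e^{-2ta^2}\le\gamma$.

*Proof of (C3).* Symmetry gives $\mathbb EG=0$. Since $G$ is the conditional mean of a sign,

$$\mathbb E|\operatorname{sign}\theta-G|=1-\mathbb EG^2=\mathbb E(\operatorname{sign}\theta-G)^2.$$

This is at most the mean squared error of the majority vote. By Hoeffding's inequality, that error is at most $4e^{-na^2/2}\le1/4$. Hence $\mathbb E[UG]\ge\mathbb E[U\operatorname{sign}\theta]-\frac14=\frac14$. ∎

### A.2 Proof of Theorem 3(ii)

We use a mixture of coin flips whose mixing law is singular. A perturbation at each of about $\ln(1/\epsilon)$ scales moves the law by order $\epsilon$, and singularity prevents these movements from cancelling.

**The construction.** Let $\xi=\sum_{j\ge1}d_j3^{-j}$, where the digits are independent and equal $0,1,2$ with probabilities $\frac14,\frac12,\frac14$. Call its law $\omega$. Given $\xi$, let the $X_i$ be i.i.d. Bernoulli variables with mean $p=(1+\xi)/3$.

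For $j\ge0$, let $h_j(\xi)=-1$ if $d_{j+1}=1$, and $h_j(\xi)=1$ otherwise. On each triadic interval of length $3^{-j}$, the measure $h_j\,d\omega$ has total mass zero and is symmetric about the midpoint. It therefore annihilates affine functions on that interval.

For a large constant integer $R$ and a small constant $b\le1/3$, put

$$
\mathcal J=\{j\in\{0,R,2R,\dots\}:3^j\le1/\epsilon\},\qquad f=b\epsilon\sum_{j\in\mathcal J}3^jh_j .
$$

Then $|f|\le1/2$ and $\mathbb Ef=0$. The algorithm outputs $y\in\{-1,1\}$ with probability $\frac12(1+y\,\mathbb E[f\mid X])$.

**A doubling property.** Adjacent triadic intervals of the same length have digit strings of the forms $(\dots,d,2,\dots,2)$ and $(\dots,d+1,0,\dots,0)$. Their masses are thus within a factor of $2$.

For $x\in[0,1]$ and $s\le1$, the interval $[x-s,x+s]$ contains a triadic interval through $x$ of length greater than $s/3$. That interval and at most six neighbors on each side cover $[x-2s,x+2s]\cap[0,1]$. Iterating, we get for all $u\ge1$

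$$
\omega([x-us,x+us])\le Cu^C\,\omega([x-s,x+s]). \tag{9}
$$

**Privacy.** Condition on $t$ records, of which $t_1$ equal $1$. The posterior of $\xi$ is proportional to $e^{-V}d\omega$, where

$$V(\xi)=-t_1\ln(1+\xi)-(t-t_1)\ln(2-\xi)+\text{constant}.$$

Choose the constant so that the minimum of $V$ on $[0,1]$ is $0$, attained at $\xi_0$. We have $t/4\le V''\le t$ on $[0,1]$. Put

$$
v=|V'(\xi_0)|,\qquad s=\frac1{1+v+\sqrt t},\qquad u=u(\xi)=\frac{|\xi-\xi_0|}s .
$$

Minimality gives $V'(\xi_0)(\xi-\xi_0)=v|\xi-\xi_0|$ on $[0,1]$. Taylor's formula and the inequality $x^2/8\ge x-2$ then give

$$
u-3\le V\le u+\frac{u^2}2,\qquad|V'|\le\frac{1+u}s,\qquad V''\le\frac1{s^2}. \tag{10}
$$

Let $M=\int e^{-V}d\omega$. By (9) and (10),

$$
\int(1+u)^3e^{-u}\,d\omega\le C\,\omega(u\le1)\le CM. \tag{11}
$$

Hence $\mathbb E[|\xi-\xi_0|\mid x_S]\le Cs$. The posterior mean $\bar\xi$ is therefore within $Cs$ of $\xi_0$, and $|\operatorname{Cov}(h_j,\xi\mid x_S)|\le Cs$ for every $j$.

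For $3^{-j}\le s$ there is a better bound. Let $\Phi(\xi)=(\xi-\bar\xi)e^{-V(\xi)}$. By (10),

$$|\Phi''|\le Cs^{-1}(1+u)^3e^{-u}.$$

On each triadic interval of length $3^{-j}$, subtract a tangent line from $\Phi$. This does not change $\int h_j\Phi\,d\omega$, and $u$ varies by at most $1$ on the interval. With (11), we obtain

$$
|\operatorname{Cov}(h_j,\xi\mid x_S)|=\frac1M\Big|\int h_j\Phi\,d\omega\Big|\le\frac{C\,9^{-j}}s .
$$

Combining the two bounds,

$$
|\operatorname{Cov}(f,\xi\mid x_S)|\le Cb\epsilon\Big(\sum_{j:\,3^{-j}>s}3^js+\sum_{j:\,3^{-j}\le s}\frac{3^{-j}}s\Big)\le Cb\epsilon .
$$

With $\bar p=\mathbb E[p\mid x_S]\in[\frac13,\frac23]$, we have

$$
\mathbb E[f\mid x_S,X_i=1]-\mathbb E[f\mid x_S,X_i=0]=\frac{\operatorname{Cov}(f,p\mid x_S)}{\bar p(1-\bar p)} .
$$

This is at most $Cb\epsilon$ in absolute value. All output probabilities lie in $[\frac14,\frac34]$, so for a small universal $b$ the algorithm is $\epsilon$-BDP for every $n$.

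**The distance.** As $n\to\infty$, the sample mean tends to $p$ almost surely. Its law given $Y=y$ therefore tends to the law of $p$ under $(1+yf)\,d\omega$. On the line, the Wasserstein distance is the $L^1$ distance between distribution functions. Thus

$$
d_y(Q)\longrightarrow\frac{b\epsilon}3\int_0^1\Big|\sum_{j\in\mathcal J}F_j(x)\Big|\,dx,\qquad F_j(x)=3^j\int_0^xh_j\,d\omega .
$$

Let $\rho_j(x)$ be $3^j$ times the mass of the triadic interval of length $3^{-j}$ that contains $x$. Self-similarity gives

$$F_j(x)=\rho_j(x)\,F_0(3^jx\bmod1).$$

The function $F_0$ is continuous, bounded by $1$, and equal to $1/4$ at $x=1/3$. So $\int|F_j|=\int|F_0|=:c_0>0$ for every $j$.

Under Lebesgue measure the digits are independent and uniform. For $j<l$ this gives

$$
\int_0^1\sqrt{|F_jF_l|}\,dx\le\int_0^1\sqrt{\rho_j\rho_l}\,dx=\kappa^{\,l-j},\qquad\kappa=\frac{1+1/\sqrt2}{\sqrt3}<1 .
$$

Any real numbers $a_j$ satisfy $|\sum_ja_j|\ge\sum_j|a_j|-2\sum_{j<l}\sqrt{|a_ja_l|}$, as one sees by isolating the term of largest absolute value. Therefore, for a large enough constant $R$,

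$$
\int_0^1\Big|\sum_{j\in\mathcal J}F_j\Big|\,dx\ge|\mathcal J|\Big(c_0-\frac{2\kappa^R}{1-\kappa^R}\Big)\ge\frac{c_0}2|\mathcal J| .
$$

Since $|\mathcal J|\ge c\ln(e/\epsilon)$, we conclude that $d_y(Q)\ge c\,\epsilon\ln(e/\epsilon)$ for both outputs and all large $n$. ∎
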